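# Cross-Validated Gibbs Posteriors in Mildly Ill-Posed Inverse Problems: A Sharp Coverage Threshold for Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Baek, Aquino and Mukherjee calibrate the weight $W$ of a Gibbs posterior by cross-validating its average loss, and suggest extending their framework to nonparametric inverse problems. We find the exact frequentist coverage limits of this calibration for squared loss, white noise of unknown level $\sigma$, and a Gaussian prior of smoothness $\alpha$ in dimension $d$. The forward operator is linear, smooths by a finite order $p$, and obeys Weyl-type asymptotics. It need not commute with the prior covariance.

Suppose the search interval reaches $W_*=(1+2(\alpha+p)/d)/\sigma^2$. Then the error of the posterior mean is asymptotically at least $\sqrt{2\alpha/d}$ times the credible radius, uniformly over all truths. This constant is attained, and it depends on neither the operator nor the noise. For $\alpha>d/2$, coverage therefore tends to zero at every truth. For truths in the Cameron–Martin space, dividing the selected weight by $2\alpha/d$ gives asymptotically exact pointwise intervals in elliptic problems on closed manifolds. The results also hold for SafeBayes. With Gaussian noise, a smooth truth and a finite grid of weights, we extend the analysis of credible balls to a class of nonlinear problems.

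## 1 Introduction

A probabilistic solution of an inverse problem is useful to the extent that its spread reflects its error. When the noise model is in doubt, the Bayes posterior can be replaced by a Gibbs posterior, which weighs a loss against the prior through a parameter $W$ (Bissiri et al., 2016). Baek, Aquino and Mukherjee (2022) choose $W$ by leave-one-out cross-validation (LOOCV) of the loss averaged over the posterior. Their stability and consistency theorems concern a finite-dimensional parameter and a fixed $W$. They leave coverage open, and suggest that a well-chosen $W$ could ease the difficulties of nonparametric problems.

That suggestion raises three questions. Which $W$ does cross-validation select when the unknown is a function? If the uncalibrated posterior is overconfident, does calibration repair it? How do the answers depend on the forward model? We find that the selected weight depends on the degree of ill-posedness, but that this dependence cancels in the coverage.

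### 1.1 Contributions

We consider squared loss, Gaussian priors and white noise. Items 1–3 concern linear problems under Assumptions 1 and 2, which allow non-Gaussian noise and injective elliptic operators with variable coefficients on closed manifolds. In this summary, the search interval reaches $W_*$.

1. **The selected weight.** For truths of Sobolev smoothness $\alpha$, the weight converges to $W_*$, which exceeds the true precision $1/\sigma^2$. For all truths it is asymptotically at least $W_*$ (Theorem 1).
2. **A sharp lower bound.** A credible ball inflated by any factor below $\sqrt{2\alpha/d}$ has coverage tending to zero, uniformly over all truths. Any larger factor gives coverage tending to one at each truth of smoothness $\alpha$ (Theorem 2).
3. **Exact interval coverage.** For Cameron–Martin truths and a class of functionals that includes point values in elliptic problems, we compute the limiting coverage and give an exact correction (Theorem 3).
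4. **Nonlinear problems.** For Gaussian noise, a truth of smoothness $\alpha$, and a forward map globally comparable to its linearization, the same law for balls holds up to rounding $W_*$ to a finite grid (Theorem 4).

### 1.2 Prior work

The LOOCV criterion is a relative of the randomized SafeBayes criterion of Grünwald and van Ommen (2017). Wu and Martin (2023) found in parametric simulations that SafeBayes can undercover. McLatchie et al. (2024) showed that tempering has little asymptotic effect on parametric prediction. Ray et al. (2026) proved parametric Bernstein–von Mises theorems for random weights in prescribed regimes, and studied the selectors themselves numerically. We are not aware of an earlier determination of the limiting weight or coverage for these criteria in a nonparametric problem.

For a correct likelihood, Knapik et al. (2011) showed that undersmoothing priors give conservative credible sets, while oversmoothing priors can give coverage zero. Yang et al. (2017) computed exact pointwise coverage in regression. Our fixed-weight calculations extend those of these two papers.

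Empirical Bayes balls, inflated by a large constant, cover all truths with polished tails (Szabó et al., 2015; Sniekers and van der Vaart, 2015). We borrow from this work the device of bounding the fluctuations of a criterion by its own deterministic terms. Hadji and Szabó (2019) proved zero coverage at self-similar truths for empirical Bayes with a prior of squared exponential type. The failures in these papers come from bias. Ours comes from variance, so it persists even when the truth equals the prior mean.

Armstrong and Kolesár (2020) used a related phenomenon for kernel estimators: optimizing a bandwidth fixes the ratio of worst-case bias to standard deviation. For contraction rates in nonlinear problems with misspecified noise, see Seizilles and Siebel (2026).

### 1.3 Outline of the Paper

Section 2 sets out the model and Section 3 the calibration. Section 4 states the theorems, Section 5 applies them to elliptic equations, and Section 6 discusses their scope. The Appendix contains the proofs.

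## 2 Gibbs Posterior for Nonparametric Inverse Problems

### 2.1 Notations

The spaces $\Theta$ and $\mathcal Y$ are separable real Hilbert spaces, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. We write $\nu(f)=\int f\,d\nu$. A dot denotes differentiation with respect to the logarithm of the argument, so $\dot f(t)=tf'(t)$. Constants in $\lesssim$ and $\asymp$ do not depend on the sample size. The standard normal distribution function is $\Phi$.

### 2.2 Inverse Problems with Unknown Noise

We observe
$$y_i=\mathcal F(\theta_0)+\sigma\xi_i,\qquad i=1,\dots,n,$$
where $\theta_0\in\Theta$ and $\sigma>0$ are unknown. Except in Sections 4.4 and 5.2, the forward map $\mathcal F=K$ is linear.

**Assumption 1.** The $\xi_i$ are independent copies of a white noise $\xi$ on $\mathcal Y$: the variable $\langle h,\xi\rangle$ is linear in $h$, with mean zero and variance $\|h\|^2$. For some $M<\infty$ and all symmetric $Q$ of finite rank,
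$$\operatorname{Var}\langle Q\xi,\xi\rangle\le M\|Q\|_{HS}^2 .$$

This holds whenever $\xi$ has independent coordinates with bounded fourth moments in some orthonormal basis.

The prior is $\rho_0=N(0,\mathcal C)$, where $\mathcal C$ has an orthonormal eigenbasis $(\psi_k)$ with eigenvalues $\lambda_k$. Define the Sobolev scale by $\|\theta\|_{H^\beta}^2=\sum_k k^{2\beta/d}\langle\theta,\psi_k\rangle^2$. Fix $\alpha>0$ and $p\ge0$, and put
$$\kappa=\frac{2\alpha}{d},\qquad m=1+\frac{2(\alpha+p)}{d},\qquad W_*=\frac{m}{\sigma^2}.$$
Let $(a_k,e_k)$ be the eigenpairs of $A=\mathcal C^{1/2}K^*K\mathcal C^{1/2}$, with the $a_k$ in decreasing order.

**Assumption 2.**

1. $\lambda_k\asymp k^{-1-\kappa}$, and $\|K\theta\|\asymp\|\theta\|_{H^{-p}}$ on $\Theta$.
2. The sequences $k^ma_k$ and $k^\kappa\sum_{j>k}\langle\mathcal Ce_j,e_j\rangle$ have finite positive limits.

**Remark 1.** Part 1 says that the prior has smoothness $\alpha$ and that $K$ smooths by order $p$. The Cameron–Martin space is then $H^{\alpha+d/2}$. Part 2 is a Weyl law. Section 5.1 verifies both parts for elliptic operators.

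### 2.3 The Posterior and Its Credible Sets

The loss is the squared misfit with its $\theta$-free term removed:
$$L(\theta,y)=\tfrac12\|\mathcal F(\theta)\|^2-\langle\mathcal F(\theta),y\rangle .$$
For $I\subset\{1,\dots,n\}$, the Gibbs posterior is
$$\hat\rho_I^W(d\theta)\propto\exp\Big\{-W\sum_{i\in I}L(\theta,y_i)\Big\}\rho_0(d\theta).$$
We write $\hat\rho_n^W$ when all observations are used. For Gaussian noise, $W=1/\sigma^2$ gives the correct Bayes posterior.

Fix $\delta\in(0,1)$. The credible ball is centered at the mean $\hat\theta_W$ of $\hat\rho_n^W$. Its radius $r_W$ is the smallest that gives posterior mass at least $1-\delta$.

## 3 Model Calibration

Given deterministic training sets $I_i\not\ni i$ of sizes $n_i$, define
$$\mathcal R(W)=\sum_i\int L(\theta,y_i)\,\hat\rho_{I_i}^W(d\theta).$$
All our results hold for both of the following choices.

- **Cross-validation.** Here $1\le i\le n$ and $n_i\ge n/3$. This includes the LOOCV objective of Baek et al. and the usual $V$-fold schemes.
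- **Randomized SafeBayes.** Here $2\le i\le n$ and $I_i=\{1,\dots,i-1\}$.

Unless a grid is specified, $\hat W$ is any measurable minimizer of $\mathcal R$ on $[1/n,\bar W]$, for a fixed $\bar W\in(0,\infty)$.

Baek et al. take $\bar W=1$ after scaling the loss by a variance estimate. The product $\sigma^2\bar W$ measures how much such a scaling overstates the precision of the data, and correlated sensors can make it large. For instance, recording every sensor ten times with the same noise leaves the sensor variances unchanged but multiplies the loss by ten.

## 4 Theoretical Analysis

Theorems 1–3 assume $\mathcal F=K$ and Assumptions 1 and 2. Limits are as $n\to\infty$.

### 4.1 The Selected Weight

**Theorem 1.** *Let $\epsilon\in(0,1)$. With probability tending to one, uniformly in $\theta_0\in\Theta$, the criterion $\mathcal R$ is strictly decreasing on $[1/n,(1-\epsilon)W_*]$, and hence*
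$$\hat W\ge\min\{\bar W,(1-\epsilon)W_*\}.$$
*If $\theta_0\in H^\alpha$, then $\hat W\to\min\{\bar W,W_*\}$ in probability.*

Thus calibration asymptotically returns $\bar W$ whenever the precision is overstated by a factor less than $m$. A larger overstatement is reduced only to $m$.

### 4.2 Coverage of Credible Balls

**Theorem 2.** *Put $\bar\kappa=\kappa\min\{1,\bar W/W_*\}$.*

1. *For every $0<\Lambda<\sqrt{\bar\kappa}$,*
$$\sup_{\theta_0\in\Theta}\mathbb P_{\theta_0}\big(\|\hat\theta_{\hat W}-\theta_0\|\le\Lambda\,r_{\hat W}\big)\to0 .$$
2. *If $\theta_0\in H^\alpha$, then $\|\hat\theta_{\hat W}-\theta_0\|/r_{\hat W}\to\sqrt{\bar\kappa}$ in probability.*
3. *Suppose that the noise is Gaussian, $\sigma^2\bar W>1$, and $\theta_0$ is drawn from $\rho_0$. Then, for every $\alpha>0$, the probability that the credible ball contains $\theta_0$ tends to zero.*

The proof also shows that at the uncalibrated weight $\bar W$, the squared ratio in part 2 tends to $\kappa\bar W/W_*$. Suppose this exceeds one, so that the uncalibrated ball fails. If $\alpha<d/2$, calibration restores coverage at every truth in $H^\alpha$. If $\alpha>d/2$, it restores coverage at no truth.

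**Remark 2.** The following calculation explains why the forward operator cancels. Let $S$ be the trace of the posterior covariance, and let $D$ be the effective dimension defined in the Appendix. For smooth truths, the squared ratio of error to radius is approximately $-\sigma^2W\dot S/S$. The expected criterion is stationary near $\sigma^2W=D/\dot D$. At that weight the squared ratio is
$$-\frac{d\log S}{d\log D}.$$
The operator determines how many modes are resolved. The variance left after resolving $D$ modes is determined by the prior, and is of order $D^{-2\alpha/d}$.

### 4.3 Coverage of Credible Intervals

Write $\theta=\sum_kz_k\mathcal C^{1/2}e_k$, and consider a functional $\chi(\theta)=\sum_kl_kz_k$ such that
$$k^\kappa\sum_{j>k}l_j^2\quad\text{has a finite positive limit.}\tag{1}$$
Point evaluations satisfy (1) in the setting of Section 5.1. The credible interval is the posterior mean of $\chi$ plus or minus $q=\Phi^{-1}(1-\delta/2)$ posterior standard deviations.

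**Theorem 3.** *Assume (1), $\bar W\ge W_*$ and $\theta_0\in H^{\alpha+d/2}$. At the weight $\hat W$, the coverage of $\chi(\theta_0)$ converges to*
$$2\Phi\Big(q\sqrt{\frac d{2\alpha}}\Big)-1 .$$
*At the weight $\hat Wd/(2\alpha)$, it converges to $1-\delta$.*

The correction uses only the smoothness of the prior and the dimension.

### 4.4 Nonlinear Forward Maps

**Assumption 3.** There is a linear operator $K$ satisfying Assumption 2 such that:

1. $\|\mathcal F(\theta)-\mathcal F(\theta')\|\asymp\|K(\theta-\theta')\|$ on $\Theta\times\Theta$;
2. $\|\mathcal F(\theta)-\mathcal F(\theta_0)-K(\theta-\theta_0)\|=o(\|K(\theta-\theta_0)\|)$ as $\|K(\theta-\theta_0)\|\to0$.

Part 2 is a form of the tangential cone condition of Hanke et al. (1995). No rate is required for the remainder.

**Theorem 4.** *Suppose that the noise is Gaussian, $\theta_0\in H^\alpha$, and Assumption 3 holds. Let $\hat W$ minimize $\mathcal R$ over a fixed finite set $\mathcal W\subset(0,\infty)$. With probability tending to one, $\hat W$ minimizes*
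$$g(W)=W^{1/m}\Big\{\Big(1-\frac1m\Big)\sigma^2+\frac1W\Big\}$$
*over $\mathcal W$. The function $g$ strictly decreases up to $W_*$ and strictly increases afterwards. Moreover,*
$$\frac{\|\hat\theta_{\hat W}-\theta_0\|^2}{r_{\hat W}^2}=\frac{2\alpha}{d}\,\frac{\hat W}{W_*}+o_P(1).$$
*In particular, coverage tends to zero in each of the following cases:*

- *$W_*\in\mathcal W$ and $\alpha>d/2$;*
- *$\mathcal W$ consists of consecutive powers of two, $\max\mathcal W\ge W_*$, and $\alpha\ge d$.*

## 5 Illustrations

### 5.1 Linear Elliptic Problems

Let $\Theta=\mathcal Y=L^2$ on a closed Riemannian manifold of dimension $d$. Take the Matérn covariance $\mathcal C=(I-\Delta)^{-\alpha-d/2}$. Let $K$ be any injective classical elliptic pseudodifferential operator of order $-p$. An example is the solution operator of $-\nabla\cdot(\gamma\nabla u)+u=\theta$ for smooth $\gamma>0$.

Assumption 2.1 follows from elliptic regularity and Weyl's law. For Assumption 2.2 we use the pointwise Weyl law (Hörmander, 1985, Section 29.1). Let $P$ be a positive self-adjoint classical elliptic operator of order one, with eigenpairs $(\omega_k,e_k)$, and let $B$ be classical elliptic of order zero. The law states that
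$$\omega^{-d}\sum_{\omega_k\le\omega}|Be_k(x)|^2$$
converges uniformly in $x$ to a positive continuous function as $\omega\to\infty$.

Apply it to $P=A^{-1/(dm)}$, which is classical by Seeley (1967). Taking $B=I$ and integrating over $x$ gives the limit of $k^ma_k$. Next take $B=\mathcal C^{1/2}P^{\alpha+d/2}$, so that $\mathcal C^{1/2}e_k=\omega_k^{-\alpha-d/2}Be_k$. Summation by parts shows that
$$k^\kappa\sum_{j>k}|\mathcal C^{1/2}e_j(x)|^2$$
has a positive limit, uniformly in $x$. This is (1) for $\chi(\theta)=\theta(x)$. Integrating over $x$ completes Assumption 2.

The table lists the resulting limits for $d=1$, a smooth truth and $\bar W\ge W_*$. They are the same for every such $K$.

| Prior smoothness $\alpha$ | $1/2$ | $3/2$ | $5/2$ |
|---|---|---|---|
| Error divided by credible radius | 1.00 | 1.73 | 2.24 |
| Coverage of 90% pointwise intervals | 0.90 | 0.66 | 0.54 |

### 5.2 Source Inversion in a Semilinear Equation

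On the torus of dimension $d\le3$, with the same prior, let $\mathcal F(\theta)=u$ solve
$$-\Delta u+2u+\sin u=\theta .$$
A unique solution exists by strong monotonicity. Let $\theta_0$ be smooth, so that $u_0=\mathcal F(\theta_0)$ is smooth. Put $\gamma_0=2+\cos u_0$ and $K=(-\Delta+\gamma_0)^{-1}$. Section 5.1 gives Assumption 2 with $p=2$.

The difference $w=\mathcal F(\theta)-\mathcal F(\theta')$ solves $(-\Delta+\gamma)w=\theta-\theta'$, where $\gamma$ is a difference quotient of $2u+\sin u$ and takes values in $[1,3]$. Therefore
$$w-K(\theta-\theta')=K[(\gamma_0-\gamma)w]=(-\Delta+\gamma)^{-1}\big[(\gamma_0-\gamma)K(\theta-\theta')\big].$$
Both inverses have norm at most one on $L^2$, which proves Assumption 3.1. When $\theta'=\theta_0$ we have $|\gamma-\gamma_0|\le|w|$. Since $d\le3$, the operator $K$ maps $L^1$ boundedly into $L^2$. The remainder is thus $O(\|w\|^2)$, which proves Assumption 3.2.

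Take $d=1$, $\mathcal C=(I-\Delta)^{-2}$ and Gaussian noise with $\sigma=4$. Use the grid $\{2^{-8},\dots,2^{-1},1\}$ from the first experiment of Baek et al. Then $m=8$, and LOOCV selects $W=1/2$ with probability tending to one. The ratio of error to radius tends to $\sqrt3$, so coverage tends to zero. The correct weight $1/16$ is on the same grid. There the ratio tends to $\sqrt{3/8}$, and coverage tends to one.

## 6 Discussion

Our results do not contradict the theorems of Baek et al., but they limit the proposed extension. In the linear problems considered here, with a prior smoother than $d/2$, cross-validating the average loss cannot repair an overconfident credible ball. This happens with an exact forward model and with a noise level that is easy to estimate, so the obstruction lies in the criterion. Methods that target coverage directly, such as that of Syring and Martin (2019), are outside its scope.

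Several cases remain open. At $\bar\kappa=1$, Theorem 2 does not determine the coverage of balls at a fixed truth. We have not treated severely ill-posed operators, non-Gaussian priors, or the one-standard-error modification that Baek et al. recommend for small samples. Theorem 4 also requires a global two-sided bound, which many coefficient identification problems lack.

## Appendix A. Proofs

### Preliminaries

The vectors $a_k^{-1/2}K\mathcal C^{1/2}e_k$ form an orthonormal basis of the closure of the range of $K$. Coordinates of data and noise refer to this basis, and $\mu_k$ denotes the $k$th coordinate of $K\theta_0$.

Under the prior, the coefficients $z_k$ in $\theta=\sum z_k\mathcal C^{1/2}e_k$ are independent standard normal variables. Consider $j$ observations with average $\bar y$ in the linear model, and put $t=jW$. Completing the square shows that under the posterior the $z_k$ are independent, with
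$$z_k\sim N\Big(\frac{s_k\bar y_k}{\sqrt{a_k}},\,1-s_k\Big),\qquad s_k=\frac{ta_k}{1+ta_k}.\tag{2}$$
The posterior covariance is $\Sigma_t=\mathcal C^{1/2}(I+tA)^{-1}\mathcal C^{1/2}$, and the mean is $t\Sigma_tK^*\bar y$. Note that $\dot s_k=s_k(1-s_k)$ and $a_k(1-s_k)=s_k/t$. Since $s_k\le ta_k$ and $\sum a_k<\infty$, the series below may be differentiated termwise almost surely.

Define
$$N(t)=\sum_ks_k,\qquad D(t)=\sum_ks_k^2,\qquad S(t)=\operatorname{tr}\Sigma_t,$$
$$J(t)=t\sum_k(1-s_k)\mu_k^2,\qquad U_t=I-t\Sigma_tK^*K .$$

If $\bar\xi$ is an average of $j$ noises, expanding the quadratic form and using Assumption 1 gives
$$\operatorname{Var}\langle Q\bar\xi,\bar\xi\rangle\le(M+2)\|Q\|_{HS}^2/j^2.\tag{3}$$
This extends to trace-class $Q$ by approximation.

**Lemma 1.** *As $t\to\infty$:*

1. *$N(t)\sim c_1t^{1/m}$ for some $c_1>0$. Also $D\sim(1-1/m)N$ and $\dot D\sim D/m$.*
2. *Let $w_k\ge0$ be such that $k^\kappa\sum_{j>k}w_j$ has a finite positive limit. Then $V(t)=\sum_kw_k(1-s_k)$ satisfies $V(t)\sim c_2t^{-\kappa/m}$ for some $c_2>0$, and $-\dot V\sim(\kappa/m)V$. In particular, this holds for $V=S$.*

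*Proof.* Let $a=\lim k^ma_k$. For continuous $\phi$ with $|\phi(v)|\lesssim\min(1,v)$, dominated convergence gives
$$t^{-1/m}\sum_k\phi(ta_k)\to\int_0^\infty\phi(ax^{-m})\,dx .$$
Take $\phi(v)=v/(1+v)$ or its square. Integration by parts shows that replacing $\phi(v)$ by $v\phi'(v)$ divides the integral by $m$. Hence $\dot N\sim N/m$ and $\dot D\sim D/m$. Part 1 follows because $D=N-\dot N$.

For part 2, the bounded function $G(v)=\sum_{a_k\le v}w_k$ is asymptotic to a positive multiple of $v^{\kappa/m}$ as $v\to0$. We have
$$V(t)=\int_0^\infty G(v/t)(1+v)^{-2}\,dv .$$
Since $\kappa/m<1$, dominated convergence gives the asymptotics of $V$. The function $V$ is convex, so its derivative lies between the difference quotients over $[(1-h)t,t]$ and $[t,(1+h)t]$. Letting $t\to\infty$ and then $h\to0$ gives the asymptotics of $\dot V$. ∎

**Lemma 2.** *For $t\ge1$ we have $\|\Sigma_t\|\lesssim t^{-(1+\kappa)/m}$ and $\|U_t\|\lesssim1$. If $\theta_0\in H^\alpha$, then $\|U_t\theta_0\|^2=o(t^{-\kappa/m})$ and $J(t)=o(t^{1/m})$.*

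*Proof.* Put $\ell=t^{1/m}$. The quadratic form of $\Sigma_t^{-1}$ satisfies
$$\|h\|_t^2:=\|\mathcal C^{-1/2}h\|^2+t\|Kh\|^2\asymp\sum_k\big(k^{1+\kappa}+tk^{-2p/d}\big)\langle h,\psi_k\rangle^2\ge\ell^{1+\kappa}\|h\|^2.\tag{4}$$
This bounds $\|\Sigma_t\|$.

The functional $\mathcal T(h)=\|\mathcal C^{-1/2}h\|^2+t\|K(h-\theta_0)\|^2$ has minimizer $h_t=\theta_0-U_t\theta_0$, and
$$\mathcal T(h)=J(t)+\|h-h_t\|_t^2 .$$
Let $h$ be the projection of $\theta_0$ on the span of $\{\psi_k:k\le\ell\}$, and put
$$\Omega=\sum_k\min\{1,(k/\ell)^{1+\kappa}\}\langle\theta_0,\psi_k\rangle^2 .$$
Then $\|h-\theta_0\|^2\le\Omega$, and Assumption 2.1 gives $\mathcal T(h)\lesssim\ell^{1+\kappa}\Omega$. Therefore $J(t)\lesssim\ell^{1+\kappa}\Omega$. By (4), also $\|U_t\theta_0\|^2\lesssim\Omega\le\|\theta_0\|^2$.

Finally, for $\theta_0\in H^\alpha$, dominated convergence gives
$$\ell^\kappa\Omega=\sum_kk^\kappa\langle\theta_0,\psi_k\rangle^2\min\{(\ell/k)^\kappa,k/\ell\}\to0.\qquad∎$$

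### Proof of Theorem 1

We work on $[1/n,W_1]$, where $W_1=\max\{\bar W,W_*\}$. Until the last paragraph of the proof, constants do not depend on $\theta_0$.

*Step 1: the derivative.* In a summand indexed by $(i,k)$, write $s=s_k(n_iW)$. Let $\bar y$ and $\bar\xi$ be the $k$th coordinates of the averages over $I_i$. By (2),
$$\mathcal R=\sum_{i,k}\Big\{\tfrac12a_k(1-s)+\tfrac12s^2\bar y^2-s\bar y\,y_{ik}\Big\},$$
so
$$\dot{\mathcal R}=\sum_{i,k}\Big\{-\frac{s^2}{2n_iW}+s(1-s)\,\bar y\,(s\bar y-y_{ik})\Big\}.$$
Set
$$D_i=\sum_ks^2,\qquad B_i=\sum_ks(1-s)^2\mu_k^2,\qquad\mathcal D=\sum_i\frac{D_i}{n_i},\qquad\mathcal B=\sum_iB_i .$$
Substituting $\bar y=\mu_k+\sigma\bar\xi$ and $y_{ik}=\mu_k+\sigma\xi_{ik}$ gives
$$\dot{\mathcal R}=\frac{\mathcal D}{2W}\Big(\sigma^2W\frac{\dot{\mathcal D}}{\mathcal D}-1\Big)-\mathcal B+X,\tag{5}$$
where
$$X=\sigma\sum_{i,k}s(1-s)\Big\{(2s-1)\mu_k\bar\xi+\sigma s\big(\bar\xi^2-n_i^{-1}\big)-\mu_k\xi_{ik}-\sigma\bar\xi\,\xi_{ik}\Big\}.$$

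*Step 2: the fluctuations.* Fix $i$ and sum the first two terms of $X$ over $k$. By (3), the result has $L^2$ norm at most a constant times $n_i^{-1/2}(B_i+D_i/n_i)^{1/2}$. Both schemes of Section 3 have $\sum_i1/n_i\lesssim\log n$. The triangle and Cauchy–Schwarz inequalities therefore bound the second moment of the sum over $i$ by a constant times $(\mathcal B+\mathcal D)\log n$.

The third term is a sum over $i$ of independent centered variables, with total variance $\lesssim\mathcal B$. Up to a constant factor, the fourth is
$$\sum_i\sum_{j\in I_i}n_i^{-1}\langle Q_i\xi_j,\xi_i\rangle,\qquad Q_i=\operatorname{diag}\big(s(1-s)\big).$$
Summands with different unordered pairs $\{i,j\}$ are uncorrelated, and each pair occurs at most twice. The variance is thus at most $2\sum_i\|Q_i\|_{HS}^2/n_i\le2\mathcal D$.

These bounds use only that each coefficient is $s(1-s)$ times a fixed polynomial in $s$. Differentiation preserves this form, so
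$$\mathbb EX^2+\mathbb E\dot X^2\lesssim\mathcal E\log n,\qquad\mathcal E:=\mathcal B+\mathcal D/W .$$

Direct differentiation gives $|\dot{\mathcal E}|\le2\mathcal E$. For large $n$, at least $n/2$ indices have $n_i\ge n/3$. Lemma 1 therefore gives
$$\mathcal E\ge\mathcal D/W\gtrsim(nW)^{1/m}/W\gtrsim n^{1/m}.$$
Cover $[1/n,W_1]$ by $O(\log n)$ intervals of unit length in $\log W$. On each one, $\mathcal E$ varies by a bounded factor and $\sup X^2\le\int(2X^2+\dot X^2)\,d\log W$. Hence
$$\mathbb E\sup_{1/n\le W\le W_1}\frac{X^2}{\mathcal E^2}\lesssim\frac{\log^2n}{n^{1/m}}\to0.\tag{6}$$

*Step 3: the sign.* We always have $\dot{\mathcal D}\le2\mathcal D$. On compact subsets of $(0,\infty)$, Lemma 1 gives $\dot{\mathcal D}/\mathcal D\to1/m$ uniformly. Indeed, the indices with $n_i$ below any fixed bound contribute $O(1)$, while $\mathcal D\to\infty$.

Use the first fact for $W\le1/(4\sigma^2)$ and the second for larger $W$. For large $n$ and all $W\in[1/n,(1-\epsilon)W_*]$, equation (5) gives
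$$\dot{\mathcal R}\le-\tfrac\epsilon4\,\mathcal E+|X| .$$
Together with (6), this proves the first assertion.

If $\theta_0\in H^\alpha$, then $B_i\le J(n_iW)/(n_iW)$. By Lemma 2, $\mathcal B=o(n^{1/m})$ uniformly on $[W_*,W_1]$. Equations (5) and (6) then give $\dot{\mathcal R}>0$ on $[(1+\epsilon)W_*,W_1]$ with probability tending to one. This proves the second assertion. ∎

### Proof of Theorem 2

Let $t=nW$, with $W$ in a compact subinterval of $(0,\infty)$. By Lemmas 1 and 2, $\|\Sigma_t\|=o(S(t))$. Under the posterior, $\|\theta-\hat\theta_W\|^2$ has mean $S$ and variance at most $2\|\Sigma_t\|S$. Hence $r_W^2/S(t)\to1$ uniformly.

Write $\hat\theta_W-\theta_0=b+v$, where
$$b=-U_t\theta_0,\qquad v=\sigma t\Sigma_tK^*\bar\xi .$$
The covariance of $v$ is
$$\sigma^2W\,\mathcal C^{1/2}tA(I+tA)^{-2}\mathcal C^{1/2}=-\sigma^2W\dot\Sigma_t\preceq\sigma^2W\Sigma_t .$$
Lemma 1 and (3) therefore give
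$$\mathbb E\|v\|^2\sim\frac{\kappa W}{W_*}S,\qquad\operatorname{Var}\|v\|^2\lesssim\|\Sigma_t\|S,\qquad\mathbb E\langle b,v\rangle^2\lesssim\|\Sigma_t\|\,\|b\|^2 .$$
By Chebyshev's inequality, for fixed $W$ and uniformly in $\theta_0$,
$$\frac{\|\hat\theta_W-\theta_0\|^2}{r_W^2}=(1+o_P(1))\Big\{\frac{\kappa W}{W_*}+\frac{\|U_t\theta_0\|^2}{S(t)}\Big\}.\tag{7}$$

We next make (7) uniform in $W$. Differentiation gives $\dot b=-(I-U_t)b$ and $\dot v=U_tv$. By Lemma 2 and Grönwall's inequality, changing $\log W$ by at most $h\le1$ changes $b$ by $O(h\|b\|)$ and $v$ by $O(h\|v\|)$. It changes $S$ by $O(hS)$. Apply (7) and the concentration of $\|v\|^2$ on a finite $h$-net, and then let $h\to0$. This shows that (7) holds simultaneously over the interval, still uniformly in $\theta_0$.

Parts 1 and 2 now follow from Theorem 1. For part 2, Lemma 2 shows that the last term of (7) vanishes.

For part 3, fix $w$ with $1/\sigma^2<w<\min\{\bar W,W_*\}$. Given the data, $\theta_0-\hat\theta_{\hat W}$ is Gaussian with covariance $\Sigma_{n/\sigma^2}$. Whatever its mean, the moment calculation above gives
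$$\|\theta_0-\hat\theta_{\hat W}\|^2\ge(1-o_P(1))\,S(n/\sigma^2).$$
By Theorem 1, $\hat W\ge w$ with probability tending to one. On this event,
$$r_{\hat W}^2\le(1+o(1))\,S(nw)\sim(\sigma^2w)^{-\kappa/m}S(n/\sigma^2).$$
Since $\sigma^2w>1$, the claim follows. ∎

### Proof of Theorem 3

Write $\theta_0=\sum h_k\mathcal C^{1/2}e_k$ with $\sum h_k^2<\infty$, and put $t=nW$. By (2), the posterior variance of $\chi$ is $V(t)=\sum l_k^2(1-s_k)$. The error of its posterior mean is
$$-\sum_kl_k(1-s_k)h_k+G_W,\qquad G_W=\sigma\sum_k\frac{l_ks_k\bar\xi_k}{\sqrt{a_k}} .$$
The square of the first term is at most $V(t)\sum(1-s_k)h_k^2=o(V(t))$. By Lemma 1,
$$\mathbb EG_W^2=-\sigma^2W\dot V\sim\frac{\kappa W}{W_*}V .$$
The variable $G_W$ is a sum of $n$ i.i.d. centered variables with kurtosis at most $M+1$. For fixed $W_0$, Lyapunov's theorem gives
$$G_{W_0}/\sqrt{V(nW_0)}\Rightarrow N(0,\kappa W_0/W_*).$$

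We also have $\mathbb E\dot G_W^2\le\mathbb EG_W^2$. Integrating in $\log W$ gives, for $h\le1$,
$$\mathbb E\sup_{|\log(W/W_0)|\le h}|G_W-G_{W_0}|\lesssim h\sqrt{V(nW_0)} .$$
Since $|\dot V|\le V$, the standardized error has the same normal limit at any random weight that converges to $W_0$ in probability. By Theorem 1, $\hat W\to W_*$ and $\hat W/\kappa\to W_*/\kappa$. The limiting variances are $\kappa$ and $1$, respectively. ∎

### Proof of Theorem 4

We use three standard facts about Gaussian white noise $Z$.

- **Comparison.** Let $\nu$ be a finite measure. If bounded maps $f_1,f_2$ satisfy $\|f_1(\theta)-f_1(\theta')\|\le\|f_2(\theta)-f_2(\theta')\|$ for all $\theta,\theta'$, then
$$\mathbb E\log\int e^{\langle f_1,Z\rangle}d\nu\le\mathbb E\log\int e^{\langle f_2,Z\rangle}d\nu .$$
This is the interpolation argument for the Sudakov–Fernique inequality (Chatterjee, 2005). The derivative along the interpolation is one quarter of the mean difference of squared increments.

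- **Variance bounds.** The Poincaré inequality gives $\operatorname{Var}\Psi(Z)\le\mathbb E\|\nabla\Psi\|^2$. If each $h_i$ is a smooth $\mathcal Y$-valued function of $(\xi_j)_{j\ne i}$, then (Nualart, 2006, Proposition 1.3.1)
$$\mathbb E\Big(\sum_i\langle h_i,\xi_i\rangle\Big)^2\le\sum_i\mathbb E\|h_i\|^2+\sum_{i,j}\mathbb E\|\nabla_jh_i\|_{HS}^2.\tag{8}$$

- **Transport.** A probability measure $\rho$ can be coupled with a Gaussian measure $\tilde\rho$ so that the mean squared Cameron–Martin distance is at most $2\,\mathrm{KL}(\rho\|\tilde\rho)$ (Talagrand, 1996).

Fix $W$, and put $t=nW$, $\eta=\sigma W\sqrt n$, $Z=\sqrt n\,\bar\xi$ and $\varepsilon_n^2=n^{1/m-1}$. Let
$$f=\mathcal F(\theta)-\mathcal F(\theta_0),\qquad\tilde f=K(\theta-\theta_0).$$
The posterior $\rho=\hat\rho_n^W$ has $\rho_0$-density proportional to $\exp\{-t\|f\|^2/2+\eta\langle f,Z\rangle\}$. Let $\tilde\rho$ be the Gaussian measure obtained by replacing $f$ with $\tilde f$. It is the posterior of the linear model with the same noise.

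To justify the Gaussian calculus below, first restrict $\rho_0$ to $\{\|\tilde f\|\le R\}$ and then let $R\to\infty$. Partition functions converge monotonically, and upper bounds pass to the limit by Fatou's lemma and lower semicontinuity of KL. Posterior means and covariances of $f$ converge in $L^2$ by domination, because Step 1 shows that $\rho(\|\tilde f\|^2)\in L^2$.

*Step 1: contraction at every weight.* For fixed $\tau>0$, define
$$\Psi(\tau)=\log\int\exp\{-\tau n\|f\|^2+\eta\langle f,Z\rangle\}\,d\rho_0 .$$
Let $\nu$ be the probability measure proportional to $e^{-n\|\tilde f\|^2/2}\rho_0$. By Lemma 2 and $a_k\asymp k^{-m}$,
$$\mathrm{KL}(\nu\|\rho_0)+\tfrac n2\,\nu(\|\tilde f\|^2)=\tfrac12\sum_k\log(1+na_k)+\tfrac12J(n)\lesssim n^{1/m}.$$
Jensen's inequality then gives
$$-\mathbb E\Psi(\tau)\le\mathrm{KL}(\nu\|\rho_0)+\tau n\,\nu(\|f\|^2)\lesssim n^{1/m}.$$
In the other direction, apply the comparison inequality and both halves of Assumption 3.1. For some $t'\asymp n$ and $\eta'\asymp\sqrt n$,
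$$\mathbb E\Psi(\tau)\le\mathbb E\log\int e^{-t'\|\tilde f\|^2/2+\eta'\langle\tilde f,Z\rangle}d\rho_0\le\frac{\eta'^2N(t')}{2t'}\lesssim n^{1/m}.$$
The middle inequality follows by evaluating the Gaussian integral.

Let $\nu_\tau$ be the probability measure normalized by $\Psi(\tau)$. Then $\nabla\Psi(\tau)=\eta\,\nu_\tau(f)$, and Jensen's inequality gives
$$\tfrac12\tau n\,\nu_\tau(\|f\|^2)\le\Psi(\tau/2)-\Psi(\tau).$$
The Poincaré inequality yields $\operatorname{Var}\Psi(\tau)\lesssim n^{1/m}$.

Consequently
$$\Gamma:=\log\rho\big(e^{t\|f\|^2/4}\big)=\Psi(W/4)-\Psi(W/2)$$
has mean and variance $O(n^{1/m})$. Markov's inequality gives $\rho(t\|f\|^2/4>\Gamma+v)\le e^{-v}$ for $v\ge0$. For a sufficiently large constant $c_0$, we obtain
$$\mathbb E\,\rho\big[(\|f\|^2-c_0\varepsilon_n^2)_+^2\big]\lesssim n^{1/m-2}=o(\varepsilon_n^4).\tag{9}$$
The same bound holds under $\tilde\rho$, by the linear case and $\|f\|\asymp\|\tilde f\|$.

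*Step 2: linearization.* Split according to whether $\|f\|^2\le2c_0\varepsilon_n^2$. Assumption 3 and (9) give
$$\mathbb E\rho(\|f-\tilde f\|^2)+\mathbb E\tilde\rho(\|f-\tilde f\|^2)=o(\varepsilon_n^2).\tag{10}$$
The normalizing constants cancel in the symmetrized divergence:
$$\mathrm{KL}(\rho\|\tilde\rho)+\mathrm{KL}(\tilde\rho\|\rho)=(\rho-\tilde\rho)\Big(\eta\langle f-\tilde f,Z\rangle-\tfrac t2\langle f-\tilde f,f+\tilde f\rangle\Big).$$
Gaussian integration by parts gives
$$\mathbb E\rho\big(\langle f-\tilde f,Z\rangle\big)=\eta\,\mathbb E\operatorname{tr}\operatorname{Cov}_\rho(f-\tilde f,f).$$
The same identity holds under $\tilde\rho$, with $\tilde f$ as the last argument. By Cauchy–Schwarz, (9) and (10),
$$\mathbb E\,\mathrm{KL}(\rho\|\tilde\rho)=o(n\varepsilon_n^2)=o(n^{1/m}).$$

Let $d_2$ be the quadratic Wasserstein distance. The Cameron–Martin norm of $\tilde\rho$ is $\|\cdot\|_t$. The transport inequality, (4) and (10) therefore give
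$$\mathbb E\,d_2^2(\rho,\tilde\rho)=o(S(t)),\qquad\mathbb E\,d_2^2(\rho\circ f^{-1},\tilde\rho\circ\tilde f^{-1})=o(\varepsilon_n^2).\tag{11}$$

By (2),
$$\tilde\rho(\|\tilde f\|^2)=\frac{N(t)}t+\sum_k\big(\sigma s_k\bar\xi_k-(1-s_k)\mu_k\big)^2 .$$
The squared norm of the noise part has mean $\sigma^2D/n$ and standard deviation $O(\sqrt D/n)$. The squared norm of the bias part is at most $J(t)/t=o(\varepsilon_n^2)$. Lemma 1 and (11) now imply
$$\varepsilon_n^{-2}\rho(\|f\|^2)\to c_1g(W)\quad\text{in }L^1.\tag{12}$$

Moreover, $\|\operatorname{Cov}_{\tilde\rho}\tilde f\|_{HS}=\sqrt D/t=o(\varepsilon_n^2)$. By (11), $\|\operatorname{Cov}_\rho f\|_{HS}=o_P(\varepsilon_n^2)$. This norm is at most $\rho(\|f\|^2)$, so (9) upgrades the conclusion to
$$\mathbb E\|\operatorname{Cov}_\rho f\|_{HS}^2=o(\varepsilon_n^4).\tag{13}$$

*Step 3: the criterion.* Write $\rho_i=\hat\rho_{I_i}^W$. Then
$$\mathcal R(W)-\sum_iL(\theta_0,y_i)=\tfrac12\sum_i\rho_i(\|f\|^2)-\sigma\sum_i\langle\rho_i(f),\xi_i\rangle .$$
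Apply (12) at each sample size $n_i$. The first term on the right equals
$$\tfrac12\big(c_1g(W)+o_P(1)\big)\sum_i\varepsilon_{n_i}^2,\qquad\text{where}\quad\sum_i\varepsilon_{n_i}^2\asymp n^{1/m}.$$
The derivative $\nabla_j\rho_i(f)$ equals $\sigma W\operatorname{Cov}_{\rho_i}f$ for $j\in I_i$ and vanishes otherwise. By (8), (9) and (13), the second term has second moment
$$O(n^{1/m})+\sum_in_i\,o(\varepsilon_{n_i}^4)=o(n^{2/m}).$$
As $\mathcal W$ is finite, $\hat W$ minimizes $g$ on $\mathcal W$ with probability tending to one. The shape of $g$ follows from
$$g'(W)=(1-1/m)\,W^{1/m-2}\,(W/W_*-1).$$

*Step 4: the ball.* By (11), the means of $\rho$ and $\tilde\rho$ differ by $o_P(\sqrt S)$. Under $\tilde\rho$, the distance to the mean divided by $\sqrt S$ tends to one in probability. The coupling in (11) transfers this to $\rho$, so $r_W/\sqrt S\to1$ in probability. Applying (7) and Lemma 2 to $\tilde\rho$ gives
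$$\|\hat\theta_W-\theta_0\|^2/r_W^2\to\kappa W/W_*$$
in probability for every $W\in\mathcal W$. This proves the displayed ratio and the first coverage claim.

On a grid of consecutive powers of two that reaches $W_*$, any grid point $W\le W_*/2$ has $2W\in\mathcal W$ and $g(2W)<g(W)$. Every minimizer therefore exceeds $W_*/2$. When $\kappa\ge2$, the limiting ratio at each minimizer exceeds one, which proves the second claim. ∎
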